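# Deep wide stochastic networks: the Gaussian limit and its sharp rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic network with one hidden layer of width $n$ is known to have a nearly Gaussian output, with error $O(n^{-1/2})$ on convex sets, while training moves its hyper-parameters by a bounded amount. We prove a Gaussian limit for any fixed depth and any Lipschitz activation, and we determine its rate. With high probability over the initialisation, every factorised Gaussian posterior with bounded variances and Kullback–Leibler divergence at most $K\ge1$ from the prior has an output within $O(\sqrt K/n+(K/n)^{3/2})$ of a Gaussian in total variation. For ReLU networks we prove a matching lower bound at every depth, so the limit holds uniformly exactly when $K=o(n)$. With unrestricted variances it holds for $K=o(\sqrt n)$, and this range cannot be enlarged in general.

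**Keywords:** Stochastic networks; Gaussian limit; Total variation; PAC-Bayes.

## 1 Introduction

Randomly initialised neural networks become Gaussian as their width $n$ grows (Neal, 1996; Matthews et al., 2018), and the speed of this convergence is now well understood. For Gaussian weights the optimal rate is $1/n$ (Trevisan, 2023; Favaro et al., 2025; Celli and Peccati, 2025). The same upper bound holds for exact Bayesian posteriors with a fixed bounded likelihood. Non-Gaussian weights and Edgeworth corrections have also been treated (Balasubramanian and Ross, 2025; Celli, 2026a,b). All these results start from centred weights.

The stochastic networks used in PAC-Bayesian learning are different (Dziugaite and Roy, 2017). Each weight has its own trainable mean and variance, and the prior is centred at a random initialisation, which is then frozen. A Gaussian limit for such a network has to hold conditionally on the initialisation, and for every posterior that training might select.

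Clerico, Deligiannidis and Doucet (2023) proved a limit of this kind for one hidden layer, and used it to optimise PAC-Bayesian bounds without a surrogate loss. Their error is $O(n^{-1/2})$ on convex sets, uniformly over a ball of fixed radius around the initialisation. Their proof needs independent hidden nodes, and they left the multilayer case open. Related training methods avoid the question by conditioning on the hidden layers (Biggs and Guedj, 2021; Clerico et al., 2022). Coker et al. (2022) treat deep factorised posteriors with a centred prior and an odd activation, and show that the optimal one reverts to the prior.

In this work we settle the multilayer question, and improve the limit in three further ways that are new even for one hidden layer. The distance is total variation. The rate at bounded divergence is $1/n$. The divergence may grow almost linearly with the width, and we find the exact joint dependence of the error on the two.

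The proof borrows several ideas. Gaussian covariance identities underlie the second-order Poincaré inequalities of Chatterjee (2009), which Bordino et al. (2023) applied to networks with twice differentiable activations. Iterating such identities to reach optimal rates follows Nourdin and Peccati (2015). We use a Rényi change of measure, as in Bégin et al. (2016), and PAC-Bayesian arguments have been used to bound random tensors by Zhivotovskiy (2024) and Aden-Ali (2025). We also use decoupling by random masks (Vershynin, 2018, Section 6.1) and the isoperimetric approach to Gaussian chaos (Arcones and Giné, 1993).

## 2 Stochastic networks

We consider a network $\mathbb R^p\to\mathbb R^q$ with $L\ge1$ hidden layers of width $n$. Set $n_0=p$ and $n_1=\dots=n_L=n$. For an input $x$, let
$$\Phi^{-1}=x,\qquad Y^\ell=W^\ell\Phi^{\ell-1},\qquad \Phi^\ell=\phi(Y^\ell),\qquad F=Y^L\in\mathbb R^q .$$
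The weights are
$$W^\ell=\theta^\ell/\sqrt{n_\ell},\qquad \theta=\mathfrak m+\mathfrak s\odot\zeta,$$
where $\zeta$ has independent standard normal entries and $\odot$ is the entrywise product. The hyper-parameters are $\mathfrak m$ and $\mathfrak s\ge0$, and we call the law $\mathcal Q$ of $\theta$ a posterior. For $L=1$ this is the model of Clerico et al. (2023), whose initialisation we keep. The prior is $\mathcal P=\mathcal N(\widetilde{\mathfrak m},\mathrm{Id})$, where the entries of $\widetilde{\mathfrak m}$ are independent standard normals under a probability $\hat{\mathbb P}$. We abbreviate
$$\mathrm{KL}(\mathcal Q)=\mathrm{KL}(\mathcal Q\|\mathcal P)=\frac12\sum_\alpha\big((\mathfrak m_\alpha-\widetilde{\mathfrak m}_\alpha)^2+\mathfrak s_\alpha^2-1-2\log\mathfrak s_\alpha\big).$$
As observed in that paper,
$$\|\mathfrak m-\widetilde{\mathfrak m}\|_F^2+\|\mathfrak s-1\|_F^2\le2\,\mathrm{KL}(\mathcal Q).\tag{1}$$

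Throughout, $\phi$ is Lipschitz and not identically zero, and $\|x\|^2/p$ lies in a fixed compact interval $I\subset(0,\infty)$.

### 2.1 Infinite-width limit

Let $M$ and $\Sigma$ be the mean and covariance of $F$ under $\mathcal Q$. Define
$$D(\mathcal Q)=d_{\rm TV}\big(F,\mathcal N(M,\Sigma)\big),\qquad r_n(k)=\frac{\sqrt k}{n}+\Big(\frac kn\Big)^{3/2}.$$
Our main result is the following.

**Proposition 1 (Gaussian limit).** *Let $\bar s\ge1$. There is a constant $C$, depending only on $L,q,\phi,I,\bar s$, with the following property. For every $n$, $x$ and $\delta\in(0,1)$, with $\hat{\mathbb P}$-probability at least $1-\delta$, all posteriors with $\max_\alpha\mathfrak s_\alpha\le\bar s$ simultaneously satisfy*
$$D(\mathcal Q)\le C\,r_n\Big(\mathrm{KL}(\mathcal Q)+\log\frac e\delta\Big).$$
*Moreover, $\mathrm{KL}(\mathcal Q)$ can be replaced by $\mathrm{KL}(\mathcal Q_*)\le\mathrm{KL}(\mathcal Q)$, where $\mathcal Q_*$ has means $\mathfrak m$ and standard deviations $\max(\mathfrak s,n^{-3})$.*

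*Proof's sketch.* Two applications of a covariance identity express the non-Gaussianity of $F$ through its Hessian, evaluated along two gradients. An integration by parts removes the second derivative of $\phi$. What remains is essentially a sum of cubic forms in the last layer's weights. For the prior, averaged over the initialisation, these forms exceed $Cr_n(k)$ with probability about $e^{-k}$ at most. A change of measure transfers this estimate to all posteriors of divergence $k$ at once. The full proof is in Appendices A.1–A.5.

### 2.2 Initialisation and lazy training

Let $\mathcal B_J$ be the set of posteriors for which the left side of (1) is at most $J^2$. This is the ball on which Clerico et al. (2023) obtain the rate $n^{-1/2}$ for $L=1$.

**Corollary 2 (Lazy training).** *Fix $J>0$ and any depth $L$. As $n\to\infty$, in $\hat{\mathbb P}$-probability,*
$$\sup_{\mathrm{KL}(\mathcal Q)\le J^2/2}D(\mathcal Q)=O\Big(\frac1n\Big),\qquad\sup_{\mathcal Q\in\mathcal B_J}D(\mathcal Q)=O\Big(\frac{\sqrt{\log n}}n\Big).$$

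*Proof.* On both sets $\mathfrak s\le1+J$, so the first claim is immediate. On $\mathcal B_J$ at most $4J^2$ standard deviations are below $1/2$, and each contributes at most $3\log n$ to $\mathrm{KL}(\mathcal Q_*)$. Every other one contributes at most $C(\mathfrak s_\alpha-1)^2$. Hence $\mathrm{KL}(\mathcal Q_*)=O(\log n)$. ∎

### 2.3 Optimality

Both terms of $r_n$ are necessary, even if only the means of the last layer are trained.

**Proposition 3 (Lower bound).** *Let $\phi=\mathrm{ReLU}$ and $\delta\in(0,1)$. There are $c>0$ and $\bar n$, depending only on $L,q,I,\delta$, such that the following holds for $n\ge\bar n$ with $\hat{\mathbb P}$-probability at least $1-\delta$. For every $k\ge0$, some posterior $\mathcal Q$ that differs from $\mathcal P$ only in $\mathfrak m^L$ satisfies*
$$\mathrm{KL}(\mathcal Q)\le k,\qquad D(\mathcal Q)\ge c\min\{1,r_n(1+k)\}.$$

*Proof's sketch.* The third cumulant of $F_1$ is a cubic polynomial in $\mathfrak m^L$. We bound its value, its gradient and its leading coefficients from below. The estimates behind Proposition 1 then convert skewness into total variation. See Appendix A.6.

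Thus, for ReLU networks with bounded variances, the worst error at divergence $k\ge1$ has order $\sqrt k/n$ for $k\le\sqrt n$, and order $(k/n)^{3/2}$ for $\sqrt n\le k\le n$. It vanishes if and only if $k=o(n)$. Unbounded variances lower this threshold.

**Proposition 4 (Unrestricted variances).** *With $\hat{\mathbb P}$-probability at least $1-\delta$, all posteriors satisfy*
$$D(\mathcal Q)\le\frac C{\sqrt n}\Big(\mathrm{KL}(\mathcal Q)+\log\frac{en}\delta\Big),$$
*where $C$ depends only on $L,q,\phi,I$. Conversely, let $L=1$ and $\phi=\mathrm{ReLU}$, and fix $x\neq0$ and $t>0$. There is $c>0$ such that, with probability tending to one, some posterior has $\mathrm{KL}(\mathcal Q)\le t\sqrt n$ and $D(\mathcal Q)\ge c$.*

The proof, in Appendix A.7, conditions on the excess noise and applies Proposition 1.

## 3 PAC-Bayesian bounds in the Gaussian limit

Suppose that the network predicts the label $\operatorname{argmax}_iF_i$. Let $S$ be an iid labelled sample of size $m\ge8$, independent of the initialisation, whose inputs satisfy $\|x\|^2/p\in I$. Write $L_X(\mathcal Q)$ and $L_S(\mathcal Q)$ for the expected true and empirical 01-losses. Langford and Seeger (2001) and Maurer (2004) show that, with probability at least $1-\delta$, all posteriors satisfy
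$$L_X(\mathcal Q)\le\mathrm{kl}^{-1}\Big(L_S(\mathcal Q)\,\Big|\,\frac{\mathrm{KL}(\mathcal Q)+\log(2\sqrt m/\delta)}m\Big).\tag{2}$$
Here $\mathrm{kl}^{-1}(u|c)=\sup\{v\in[0,1]:\mathrm{kl}(u\|v)\le c\}$, and $\mathrm{kl}$ is the divergence between Bernoulli laws. Gaussian training uses the loss $L_S^{G}(\mathcal Q)$ obtained by replacing the output at each input with $\mathcal N(M,\Sigma)$.

**Corollary 5.** *With probability at least $1-2\delta$ over the sample and the initialisation, all posteriors with $\mathfrak s\le\bar s$ satisfy (2) and*
$$|L_S(\mathcal Q)-L_S^G(\mathcal Q)|\le C\,r_n\Big(\mathrm{KL}(\mathcal Q)+\log\frac{em}\delta\Big).$$

*Proof.* Apply Proposition 1 to each input with $\delta/m$ in place of $\delta$, and take a union bound. ∎

The right side of (2) stays away from $1$ only if $\mathrm{KL}(\mathcal Q)=O(m)$. So, when $n/m\to\infty$, the Gaussian loss is asymptotically exact for every posterior with bounded variances and a non-trivial bound, at any depth.

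## 4 Conclusions and perspectives

The Gaussian limit of stochastic networks holds at every fixed depth and far beyond bounded divergence. For ReLU networks with bounded variances, we have determined its worst-case error up to constants.

Some questions remain. Our constants are not explicit, so they do not give numerical certificates. For $L\ge2$ we give no closed form for $M$ and $\Sigma$. With unrestricted variances, we have shown that the threshold $\sqrt n$ is attained only for $L=1$, and we have not found the exact rate below it. We also do not know whether the logarithm in Corollary 2 is needed.

## Appendix A. Omitted proofs

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_\gamma$ for the $\ell^\gamma$ norm. Powers of vectors and of $\mathfrak s$ are entrywise, and a matrix with one subscript denotes a row. The constants $c,C>0$ may change from line to line, and have the dependence stated in Proposition 1.

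The symbols $\mathbb P$ and $\mathbb E$ refer to a fixed initialisation and posterior. We write $U=O_*(t)$ if $(\mathbb E\|U\|^\gamma)^{1/\gamma}\le C_\gamma t$ for every finite $\gamma\ge1$. Such bounds multiply, by Hölder's inequality. Set
$$K=\mathrm{KL}(\mathcal Q)+\log(e/\delta),\qquad\varepsilon=\sqrt{K/n},\qquad r=r_n(K)=\varepsilon n^{-1/2}+\varepsilon^3\ge1/n .$$
Since $D\le1$, we may assume that $K\le c_1n$ for a small constant $c_1$. In particular, $n$ is large.

We use the following standard facts (Pisier, 1986; Ledoux, 2001; Chatterjee, 2009; Vershynin, 2018). Functions are smooth, with derivatives of polynomial growth, and $G$ is a Gaussian vector with covariance at most $\tau^2\mathrm{Id}$.

* **(G1)** For $\gamma\ge2$, $\|f(G)-\mathbb Ef(G)\|_{L^\gamma}\le C_\gamma\tau\|\nabla f(G)\|_{L^\gamma}$.
* **(G2)** If $\mathbb P(G\in\mathcal T)\ge1/2$, then $\mathbb P(\operatorname{dist}(G,\mathcal T)>t)\le e^{-t^2/(2\tau^2)}$.
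* **(G3)** Let $\theta_\rho=\mathfrak m+\mathfrak s\odot(\rho\zeta+\sqrt{1-\rho^2}\,\bar\zeta)$, with $\bar\zeta$ an independent copy of $\zeta$. Then $\operatorname{Cov}(f(\theta),g(\theta))=\int_0^1\mathbb E\langle\nabla f(\theta),\mathfrak s^2\odot\nabla g(\theta_\rho)\rangle\,d\rho$.
* **(G4)** The norm of an $a\times b$ standard Gaussian matrix exceeds $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$.
* **(G5)** In $\mathbb R^q$, if $\Sigma_1\succeq c\,\mathrm{Id}$, then $d_{\rm TV}(\mathcal N(M_1,\Sigma_1),\mathcal N(M_2,\Sigma_2))\le C(\|M_1-M_2\|+\|\Sigma_1-\Sigma_2\|)$. This follows from Pinsker's inequality.

We first treat a *regularised* network, and remove this restriction at the end of A.5. This means that $n^{-3}\le\mathfrak s\le\bar s$, and that $\phi$ is replaced by its convolution with a fixed smooth probability density rescaled to have support in $[-n^{-3},n^{-3}]$. Then $\phi$ is smooth with bounded derivatives, $|\phi|\ge c$ on a fixed interval, and
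$$|\phi(0)|+\|\dot\phi\|_\infty\le C,\qquad\|\ddot\phi\|_\infty\le Cn^3 .$$
By (1),
$$\|\mathfrak m-\widetilde{\mathfrak m}\|_F+\|\mathfrak s^2-1\|_F\le C\sqrt K.\tag{3}$$

### A.1 A Stein identity

We use three copies $\theta,\theta',\theta''$ of the parameters, driven by noises $\zeta,\zeta',\zeta''$. Primes on network quantities indicate the copy. Given a correlation matrix $R$, the triples $(\zeta_\alpha,\zeta'_\alpha,\zeta''_\alpha)$ are iid with law $\mathcal N(0,R)$. They form a Markov chain with successive correlations $\rho_1,\rho_2\in(0,1)$, in one of two orders:
$$\text{type I: }\ \zeta',\ \zeta,\ \zeta'';\qquad\qquad\text{type II: }\ \zeta,\ \zeta',\ \zeta''.$$
Let $\lambda=((R^{-1})_{11})^{-1/2}\le1$ be the conditional standard deviation of $\zeta_\alpha$ given the other two copies. From the density of the chain,
$$\lambda^{-2}\le\frac1{1-\rho_1^2}+\frac1{1-\rho_2^2},\qquad\mathbf 1^\top R^{-1}\mathbf 1=1+\frac{1-\rho_1}{1+\rho_1}+\frac{1-\rho_2}{1+\rho_2}\le3.\tag{4}$$
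In particular $1/\lambda$ is integrable. We draw the type and $(\rho_1,\rho_2)$ at random, with density $1/(Z\lambda)$ on type I and $\rho_1/(Z\lambda)$ on type II, where $Z$ is the absolute normalising constant. The symbol $R$ also stands for this draw.

Independently, let $v',v''$ be arrays of the shape of $\theta$, with independent entries in $\{\pm2\bar s^2\}$ and with mean $\mathfrak s^2$. They will let us keep $\mathfrak s$ out of the formulae. Finally, let $\chi^0,\dots,\chi^{L-1}$ be independent and uniform on $\{\pm1\}^n$.

For output indices $i_1,i_2,i_3$, define
$$H_{i_1i_2i_3}=Z\lambda\,\nabla^2F_i(\theta)\big[v'\odot\nabla F_{i'}(\theta'),\ v''\odot\nabla F_{i''}(\theta'')\big],$$
where $(i,i',i'')$ is $(i_2,i_1,i_3)$ for type I and $(i_1,i_2,i_3)$ for type II.

**Lemma 6.** *For every smooth $f$ on $\mathbb R^q$ with derivatives of polynomial growth,*
$$\mathbb E[(F_{i_1}-M_{i_1})f(F)]-\sum_{i_2}\Sigma_{i_1i_2}\mathbb E[\partial_{i_2}f(F)]=\sum_{i_2,i_3}\mathbb E[H_{i_1i_2i_3}\,\partial_{i_2i_3}f(F'')].\tag{5}$$

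*Proof.* Let $T_{i_2}(\theta)=\int_0^1\mathbb E[\langle\nabla F_{i_2}(\theta),\mathfrak s^2\odot\nabla F_{i_1}(\theta_\rho)\rangle\mid\theta]\,d\rho$. By (G3), $\mathbb ET_{i_2}=\Sigma_{i_1i_2}$, and the left side of (5) equals $\sum_{i_2}\operatorname{Cov}(T_{i_2},\partial_{i_2}f(F))$. Moreover,
$$\nabla T_{i_2}=\int_0^1\mathbb E\Big[\nabla^2F_{i_2}(\theta)\big(\mathfrak s^2\odot\nabla F_{i_1}(\theta_\rho)\big)+\rho\,\nabla^2F_{i_1}(\theta_\rho)\big(\mathfrak s^2\odot\nabla F_{i_2}(\theta)\big)\,\Big|\,\theta\Big]d\rho .$$
Apply (G3) again, calling the new copy $\theta''$. In each of the two terms, give the name $\theta$ to the copy that carries the Hessian. The terms then correspond to types I and II. By independence, the two factors $\mathfrak s^2$ can be replaced by $v'$ and $v''$. ∎

### A.2 Change of measure

Let $\omega=(R,\theta,\theta',\theta'',v',v'',\chi)$, and write $\mathbb E_0$ for $\mathbb E$ when $\mathcal Q=\mathcal P$. The *averaged law* is the joint law of $(\widetilde{\mathfrak m},\omega)$ when $\mathcal Q=\mathcal P$. Under it, each copy has iid $\mathcal N(0,2)$ parameters.

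**Lemma 7.** *Let $U(\widetilde{\mathfrak m},\omega)\ge0$ be a Borel function that does not depend on $\mathcal Q$, with $\hat{\mathbb E}\mathbb E_0e^U\le C$. Fix $C'\ge1$. Outside a set of initialisations of probability at most $\delta/C'$, all regularised posteriors satisfy $\mathbb Ee^{cU}\le e^{CK}$, where $C$ may depend on $C'$. In particular, $U=O_*(K)$.*

*Proof.* Let $e^\Lambda$ be the density of the law of $\omega$ under $\mathcal Q$ with respect to its law under $\mathcal P$, and set $b=1/(2\bar s^2)$. We claim that $\mathbb Ee^{b\Lambda}\le e^{CK}$.

Condition on $R$, subtract $\widetilde{\mathfrak m}_\alpha$ from the triple of index $\alpha$, and multiply it by $R^{-1/2}$. This leaves three independent comparisons of $\mathcal N(\Delta,s^2)$ with $\mathcal N(0,1)$. Here $s=\mathfrak s_\alpha$, and by (4) the three values of $\Delta^2$ sum to at most $3(\mathfrak m_\alpha-\widetilde{\mathfrak m}_\alpha)^2$. Under the posterior, each log-likelihood ratio has the form
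$$\tfrac12(\Delta^2+s^2-1-2\log s)+\Delta s\,g+\tfrac12(s^2-1)(g^2-1),\qquad g\sim\mathcal N(0,1).$$
We have $\log\mathbb Ee^{t_1g+t_2(g^2-1)}\le t_1^2+2t_2^2$ for $|t_2|\le1/4$. So, by (3), the Gaussian coordinates contribute at most $CK$ to $\log\mathbb Ee^{b\Lambda}$.

An entry of $v'$ or $v''$ is positive with probability $\frac12+\frac{s^2}{4\bar s^2}\in[\frac12,\frac34]$. Its likelihood ratio therefore has posterior mean at most $1+C(s^2-1)^2$. Jensen's inequality and (3) complete the proof of the claim.

With $c=b/(1+b)$, Hölder's inequality gives
$$\mathbb Ee^{cU}=\mathbb E_0[e^\Lambda e^{cU}]\le(\mathbb Ee^{b\Lambda})^{1/(1+b)}(\mathbb E_0e^U)^c .$$
The last factor does not involve $\mathcal Q$. By Markov's inequality, $\mathbb E_0e^U\le CC'/\delta$ outside a set of probability $\delta/C'$. ∎

We apply this lemma to a number of functions that depends only on $L$ and $q$. We take $C'$ to be that number, and discard all the exceptional sets without further mention. Define
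$$\sigma^\ell_j=\|\mathfrak s^\ell_j\odot\Phi^{\ell-1}\|/\sqrt{n_\ell},\qquad\bar\sigma^\ell=\|\Phi^{\ell-1}\|/\sqrt{n_\ell}.$$
Given $\Phi^{\ell-1}$, the nodes $Y^\ell_j$ are independent Gaussians with standard deviations $\sigma^\ell_j$.

**Lemma 8.** *For $1\le\ell\le L$ we have $W^\ell=O_*(1)$ and $\Phi^{\ell-1}=O_*(\sqrt n)$. For $0\le\ell\le L$ there is an event $\mathcal G^\ell$, defined by a condition on $\Phi^{\ell-1}$ that does not involve $\mathcal Q$, such that $\mathbb P(\mathcal G^\ell)\ge1-e^{-cn}$, and such that $\bar\sigma^\ell$ and all the $\sigma^\ell_j$ lie in $[c,C]$ on $\mathcal G^\ell$. Moreover, $F-M=O_*(1)$ and $\Sigma\succeq c\,\mathrm{Id}$.*

*Proof.* By (G4), Lemma 7 applies to $cn(\|W^\ell\|-C)_+^2$ for $\ell\ge1$, and to $c(\|Y^0\|-C\sqrt n)_+^2$. As $K\le n$ and $\phi$ is Lipschitz, the first claims follow. They give $\nabla F=O_*(1)$, so $F-M=O_*(1)$ by (G1).

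Let $\mathcal G^0$ be the whole space. For $\ell\ge1$, let $\mathcal G^\ell$ be the event that $\|\Phi^{\ell-1}\|^2\le n/\tau_\ell$ and that at least $\tau_\ell n$ entries of $\Phi^{\ell-1}$ have modulus at least $\tau_\ell$. Under the averaged law, given $\Phi^{\ell-1}$, the $Y^\ell_j$ are iid $\mathcal N(0,2(\bar\sigma^\ell)^2)$. Recall that $|\phi|\ge c$ on an interval. By induction and Chernoff's bound, we can choose constants $\tau_\ell>0$ so that $\mathcal G^\ell$ fails with averaged probability at most $Ce^{-cn}$. Lemma 7, applied to $cn$ times the indicator of failure, bounds the posterior probability of failure by $e^{CK-c'n}$. This suffices when $c_1$ is small.

By (1), at most $8K$ entries of $\mathfrak s$ are below $1/2$. Hence, on $\mathcal G^\ell$ with $\ell\ge1$,
$$\tfrac14\tau_\ell^2(\tau_\ell-8c_1)\le(\sigma^\ell_j)^2\le\bar s^2/\tau_\ell .$$
Conditioning on $\Phi^{L-1}$ now gives $\Sigma\succeq c\,\mathrm{Id}$. For $\ell=0$ we have $\bar\sigma^0\in[c,C]$ and $0<\sigma^0_j\le C$. **The lower bound $\sigma_j^\ell\ge c$ is asserted, and will be used, only for $\ell\ge1$.** ∎

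Each copy has law $\mathcal Q$, so Lemma 8 applies to all three.

### A.3 Cubic forms

Let $X$ collect all the components of $(\widetilde{\mathfrak m},\omega)$ except $\widetilde{\mathfrak m}^L,\theta^L,\theta'^L,\theta''^L$. We call a quantity *hidden* if it is a Borel function of $X$, and this function is the same for every $\mathcal Q$. Let $a,a',a''$ be the rows $W^L_i$, $W'^L_{i'}$, $W''^L_{i''}$. Under the averaged law, given $X$, they are jointly centred Gaussian, each with covariance $\frac2n\mathrm{Id}$. Their joint covariance is therefore at most $\frac6n\mathrm{Id}$. Write
$$[w;u,u',u'']=\sum_{j=1}^nw_ju_ju'_ju''_j .$$

**Lemma 9.** *Let $B,B',B''=O_*(1)$ be hidden $n\times n$ matrices, and let $\hat w$ be a hidden vector. Suppose that*
$$u=Ba+O_*(\varepsilon),\qquad u'=B'a'+O_*(\varepsilon),\qquad u''=B''a''+O_*(\varepsilon),$$
$$w=\hat w+O_*(\sqrt K),\qquad\|w\|_6=O_*(n^{1/6}),\qquad\mathbb E\|w\odot u''\|_4^4\le C\,\mathbb E\|u''\|_4^4.\tag{6}$$
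*Then $\|[w;u,u',u'']\|_{L^2}\le Cr$.*

*Proof.* We first work under the averaged law, given $X$. The form $[\hat w;Ba,B'a',B''a'']$ is odd in $(a,a',a'')$, so it is centred. Its gradient in $a$ is $B^\top(\hat w\odot B'a'\odot B''a'')$, and each entry of $B'a'$ is Gaussian with variance at most $2\|B'\|^2/n$. The other factors and gradients are analogous. By (G1), the form has $L^2$ norm at most $Cn^{-3/2}\|\hat w\|\|B\|\|B'\|\|B''\|$. Also, $\|Ba\|_6^6$ has mean at most $Cn^{-2}\|B\|^6$.

Let $\mathcal T(X)$ be the closed set of triples $(b,b',b'')$ such that
$$|[\hat w;Bb,B'b',B''b'']|\le Cn^{-3/2}\|\hat w\|\|B\|\|B'\|\|B''\|,\qquad\|Bb\|_6\le Cn^{-1/3}\|B\|,$$
and such that $B'b'$ and $B''b''$ satisfy the analogue of the second bound. For large $C$, Markov's inequality shows that $\mathcal T(X)$ contains $(a,a',a'')$ with conditional probability at least $1/2$. Let $d$ be the distance from $(a,a',a'')$ to $\mathcal T(X)$. By (G2), $\hat{\mathbb E}\mathbb E_0e^{nd^2/24}\le2$. So Lemma 7 gives $d=O_*(\varepsilon)$ under every posterior.

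Take a nearest point $(b,b',b'')$ of $\mathcal T(X)$. Put $t=Bb$ and $e=u-t$, and likewise with primes. For each copy,
$$\|t\|_6=O_*(n^{-1/3}),\qquad\|t\|_4=O_*(n^{-1/4}),\qquad\|e\|_4\le\|e\|=O_*(\varepsilon).$$
Now expand:
$$[w;u,u',u'']=[\hat w;t,t',t'']+[w-\hat w;t,t',t'']+[w;t,t',e'']+\sum_jw_ju''_j\,(t_je'_j+e_jt'_j+e_je'_j).$$
By (6), $\hat w=O_*(\sqrt n)$, so the first term is $O_*(1/n)$. The second is at most $\|w-\hat w\|\|t\|_6\|t'\|_6\|t''\|_6=O_*(\sqrt K/n)$. The third is at most $\|w\|_6\|t\|_6\|t'\|_6\|e''\|=O_*(\varepsilon n^{-1/2})$. The last is at most
$$\|w\odot u''\|_4\,\big(\|t\|_4\|e'\|+\|t'\|_4\|e\|+\|e\|_4\|e'\|\big).$$
By (6), its first factor has $L^4$ norm at most $C(n^{-1/4}+\varepsilon)$. So the last term has $L^2$ norm at most $C\varepsilon(n^{-1/4}+\varepsilon)^2\le2Cr$. ∎

### A.4 Removing the second derivative

**Lemma 10.** *Identity (5) remains true with $H_{i_1i_2i_3}$ replaced by variables $\Gamma_{i_1i_2i_3}$ that do not depend on $f$ and satisfy $\|\Gamma_{i_1i_2i_3}\|_{L^2}\le Cr$. Given $X$, each of them is a polynomial of degree at most three in $(a,a',a'')$.*

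*Proof.* We may replace any term of $H$ by a variable with the same conditional expectation given $\theta''$.

*Step 1: expansion of the Hessian.* Let $\beta^\ell$ be the gradient of $F_i$ with respect to $Y^\ell$. Define $\beta'^\ell$ and $\beta''^\ell$ in the same way from $F'_{i'}$ and $F''_{i''}$. The direction $v'\odot\nabla F_{i'}(\theta')$ moves $W^\ell$ with velocity
$$A'^\ell=\operatorname{diag}(\beta'^\ell)N'^\ell,\qquad N'^\ell=n_\ell^{-1}v'^\ell\operatorname{diag}(\Phi'^{\ell-1}).$$
Starting from $z'^{-1}=0$, define
$$y'^\ell=W^\ell z'^{\ell-1}+A'^\ell\Phi^{\ell-1},\qquad z'^\ell=(1+\chi^\ell)\odot\dot\phi(Y^\ell)\odot y'^\ell .$$
Define $A'',N'',y'',z''$ in the same way, but with the mask $1-\chi^\ell$. We claim that
$$\frac H{Z\lambda}=\mathbb E_\chi\Big[\sum_{\ell=0}^{L-1}S^\ell+\sum_{\ell=1}^L\big\langle\beta^\ell,A'^\ell z''^{\ell-1}+A''^\ell z'^{\ell-1}\big\rangle\Big],\qquad S^\ell=\sum_j\frac{\partial\beta^\ell_j}{\partial Y^\ell_j}\,y'^\ell_jy''^\ell_j.\tag{7}$$

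To see this, regard $F_i$ as a function of $(Y^\ell,W^{\ell+1},\dots,W^L)$. Let $h_\ell(y',y'')$ be its second derivative in the directions $(y',A'^{\ell+1},\dots,A'^L)$ and $(y'',A''^{\ell+1},\dots,A''^L)$. Define $g_\ell$ likewise, with $\Phi^\ell$ in place of $Y^\ell$. The left side of (7) is $h_0(y'^0,y''^0)$, and $h_L=0$. The chain rule gives
$$h_\ell(y'^\ell,y''^\ell)=S^\ell+\mathbb E_{\chi^\ell}\,g_\ell(z'^\ell,z''^\ell),$$
$$g_{\ell-1}(z'^{\ell-1},z''^{\ell-1})=\langle\beta^\ell,A'^\ell z''^{\ell-1}+A''^\ell z'^{\ell-1}\rangle+h_\ell(y'^\ell,y''^\ell).$$
For the first identity, note that $g_\ell$ is affine in each argument, that each mask has mean one, and that $\mathbb E[(1+\chi^\ell_j)(1-\chi^\ell_k)]=\mathbf 1_{j\ne k}$. Averaging over the masks thus deletes exactly the diagonal terms $y'^\ell_jy''^\ell_j$. These, together with all the terms in $\ddot\phi(Y^\ell)$, make up $S^\ell$. Iterating proves (7). As $\chi$ is independent of $\theta''$, we may drop $\mathbb E_\chi$.

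*Step 2: the inner products in (7).* By Cauchy–Schwarz and Lemma 8, $\|N'^\ell\Phi^{\ell-1}\|_\infty=O_*(1)$ for all $\ell$, and $\|N'^\ell\|_F=O_*(1)$ for $\ell\ge1$. We also have
$$\beta^{L-1}=\dot\phi(Y^{L-1})\odot a,\qquad\beta^{\ell-1}=\dot\phi(Y^{\ell-1})\odot(W^\ell)^\top\beta^\ell .$$
By induction, for $\ell<L$ the vector $\beta^\ell$ has the form $Ba$ with $B$ hidden and $O_*(1)$. In the same sense, $\beta'^\ell,y'^\ell,z'^\ell$ have the form $B'a'$, and $\beta''^\ell,y''^\ell,z''^\ell$ have the form $B''a''$.

For $1\le\ell<L$, Lemma 9 therefore applies to
$$\langle\beta^\ell,A'^\ell z''^{\ell-1}\rangle=[\mathbf 1;\beta^\ell,\beta'^\ell,N'^\ell z''^{\ell-1}].$$
For $\ell=L$, the vectors $\beta^L,\beta'^L$ are coordinate vectors. The same inner product then equals $\langle b,a''\rangle$ for a hidden vector $b=O_*(n^{-1/2})$. Lemma 7 with $U=n\langle b,a''\rangle^2/(8\|b\|^2)$, taken as zero if $b=0$, shows that it is $O_*(\sqrt K/n)$. The terms with the primes exchanged are treated identically.

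*Step 3: integration by parts in $S^\ell$.* We have $S^\ell=O_*(n^3)$, so its part outside $\mathcal G^\ell$ has $L^2$ norm at most $C/n$. We keep that part unchanged. From now on we work on $\mathcal G^\ell$, and set all new quantities to zero elsewhere. We drop the layer indices, which are $\ell-1$ for $\Phi,z',z''$ and $\ell$ for the other network quantities.

Let
$$\eta=\lambda\big((R^{-1})_{11}\zeta+(R^{-1})_{12}\zeta'+(R^{-1})_{13}\zeta''\big).$$
This array is standard Gaussian and independent of $(R,\zeta',\zeta'')$, and $\zeta-\lambda\eta$ is a function of $(R,\zeta',\zeta'')$. Let $\mathcal F$ be generated by $R,\zeta',\zeta'',v',v'',\chi$ and $\eta^0,\dots,\eta^{\ell-1}$. Then $\mathcal G^\ell,\Phi,z',z'',A',A''$ are $\mathcal F$-measurable. Given $\mathcal F$, the variables
$$\xi_j=\frac{\langle\eta^\ell_j,\mathfrak s_j\odot\Phi\rangle}{\sqrt{n_\ell}\,\sigma_j}$$
are independent standard normals. Varying $\xi_j$, with the orthogonal components of $\eta$ fixed, moves the row $W_j$ with velocity $\lambda\sigma_jV_j$, where
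$$V=n_\ell^{-1}\operatorname{diag}(\sigma^{-2})\,\mathfrak s^2\operatorname{diag}(\Phi).$$
So $Y_j$, $y'_j$ and $y''_j$ move with velocities $\lambda\sigma_j$, $\lambda\sigma_j(Vz')_j$ and $\lambda\sigma_j(Vz'')_j$, and the other nodes of the layer stay fixed. Apply Gaussian integration by parts in $\xi_j$ to $\beta_jy'_jy''_j$. It shows that $\lambda S^\ell$ has the same conditional expectation given $\mathcal F$ as
$$[\sigma^{-1}\odot\xi;\beta,y',y'']-\lambda[\mathbf 1;\beta,Vz',y'']-\lambda[\mathbf 1;\beta,y',Vz''].\tag{8}$$
For $\ell\ge1$ we use (8) in place of $\lambda S^\ell$.

For $\ell=0$ we have $z'=z''=0$, $y'=(N'x)\odot\beta'$ and $y''=(N''x)\odot\beta''$. The vectors $N'x$ and $N''x$ are independent with mean $\sigma^2$. Averaging over $v',v''$, we use instead
$$[\sigma^3\odot\xi;\beta,\beta',\beta''].\tag{9}$$
Only positive powers of $\sigma^0$ appear here, which is why it needs no lower bound. These replacements define $\Gamma$, which is a polynomial of the stated form.

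*Step 4: Lemma 9 applies to (8) and (9).* By (3),
$$\|\sigma^2-\bar\sigma^2\mathbf 1\|\le n_\ell^{-1}\|\mathfrak s^2-1\|_F\|\Phi\|^2\le C\sqrt K.$$
For $\ell\ge1$, Lemma 8 gives the same bound for $\|\sigma^{-2}-\bar\sigma^{-2}\mathbf 1\|$. In that case the hidden matrix $\hat V=\mathbf 1\Phi^\top/(n\bar\sigma^2)$ has norm at most $C$, and
$$\|V-\hat V\|_F\le Cn^{-1}\|\Phi\|\big(\|\sigma^{-2}-\bar\sigma^{-2}\mathbf 1\|+\|\mathfrak s^2-1\|_F\big)\le C\varepsilon .$$
Since $z',z''=O_*(1)$, Lemma 9 applies to the last two terms of (8).

In the remaining terms, $w=\sigma^{\pm2}\odot\sigma\odot\xi$, with the plus sign for $\ell=0$. Define $\hat\eta$ like $\eta$, with $\theta-\widetilde{\mathfrak m}$, $\theta'-\widetilde{\mathfrak m}$, $\theta''-\widetilde{\mathfrak m}$ in place of the three noises. Then $\hat\eta^\ell$ is hidden, and
$$\hat\eta-\mathfrak s\odot\eta=\lambda(R^{-1}\mathbf 1)_1(\mathfrak m-\widetilde{\mathfrak m}).$$
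By Cauchy–Schwarz and (4), $|\lambda(R^{-1}\mathbf 1)_1|\le\sqrt3$. As $\sigma\odot\xi=n_\ell^{-1/2}(\mathfrak s\odot\eta)^\ell\Phi$, the hidden vector $\hat w=\bar\sigma^{\pm2}n_\ell^{-1/2}\hat\eta^\ell\Phi$ satisfies
$$\|w-\hat w\|\le C\|(\sigma^{\pm2}-\bar\sigma^{\pm2}\mathbf 1)\odot\xi\|+C\|\mathfrak m-\widetilde{\mathfrak m}\|_F=O_*(\sqrt K).$$
Next, $|w_j|\le C|\xi_j|$, so $\|w\|_6=O_*(n^{1/6})$. Finally, $u''_j$ is either $y''_j$ or $\beta''_j$, and is Gaussian (possibly constant) given $\mathcal F$. Comparison of Gaussian moments gives
$$\mathbb E[\xi_j^4(u''_j)^4\mid\mathcal F]\le C\,\mathbb E[(u''_j)^8\mid\mathcal F]^{1/2}\le C\,\mathbb E[(u''_j)^4\mid\mathcal F].$$
Thus (6) holds, and every term of $\Gamma$ has $L^2$ norm at most $Cr$. ∎

### A.5 Proof of Proposition 1

Let $h$ be smooth and compactly supported, with $|h|\le1$. Let $G\sim\mathcal N(0,\Sigma)$ be independent of the network, and set
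$$h_t(y)=\mathbb E\,h\big(M+\sqrt t\,(y-M)+\sqrt{1-t}\,G\big).$$
Gaussian integration by parts gives $2t\,\partial_th_t=\langle y-M,\nabla h_t\rangle-\operatorname{tr}(\Sigma\nabla^2h_t)$. By Lemma 10,
$$\frac d{dt}\mathbb Eh_t(F)=\frac1{2t}\sum_{i_1,i_2,i_3}\mathbb E\big[\Gamma_{i_1i_2i_3}\,\partial_{i_1i_2i_3}h_t(F'')\big].\tag{10}$$
As $\Sigma\succeq c\,\mathrm{Id}$, the third derivatives of $h_t$ are bounded by $C(t/(1-t))^{3/2}$. Hence (10) is $O(r)$ for $t\le1/2$.

Let $1/2\le t\le1-1/n$. The event that $\mathcal G^L$ fails for the copy $\theta''$ contributes at most $Cn^{3/2}e^{-cn}r$. On its complement, condition on $X$. The last layers of the three copies are then jointly Gaussian, and $F''$ has independent coordinates with standard deviations in $[c,C]$. Therefore $\mathbb E[\Gamma\mid X,F'']$ is a polynomial of degree at most three in $F''$. Integrate by parts three times in the standardised coordinates of $F''$, and use the equivalence of norms on cubic polynomials in $q$ variables. This yields
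$$\big|\mathbb E[\Gamma\,\partial_{i_1i_2i_3}h_t(F'')\mid X]\big|\le C\|h_t\|_\infty\,\mathbb E[\Gamma^2\mid X]^{1/2}.$$
So (10) is $O(r)$ on all of $(0,1-1/n]$.

At $t=1-1/n$, condition on $\Phi^{L-1}$. Then $F$ and $M+\sqrt t(F-M)+\sqrt{1-t}\,G$ are Gaussian, with means and covariances that differ by $O_*(1/n)$. By Lemma 8 and (G5), $|\mathbb Eh(F)-\mathbb Eh_t(F)|\le C/n$. Integrating (10) and taking the supremum over $h$, we obtain $D\le Cr$ for regularised networks.

For a general network, mark with a star the regularised one, which has the mollified activation, the posterior $\mathcal Q_*$ and the same noise $\zeta$. Define $K$ using $\mathcal Q_*$. We have
$$Y^\ell-Y^\ell_*=W^\ell_*(\Phi^{\ell-1}-\Phi^{\ell-1}_*)+(W^\ell-W^\ell_*)\Phi^{\ell-1}.$$
Given $\Phi^{\ell-1}$, the last term has centred Gaussian entries with standard deviations at most $n^{-3}\bar\sigma^\ell$. Also $\|\phi-\phi_*\|_\infty\le Cn^{-3}$. Induction and Lemma 8 for the starred network give
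$$\Phi^\ell-\Phi^\ell_*=O_*(n^{-5/2}),\qquad F-F_*=O_*(n^{-5/2}).\tag{11}$$
Moreover, $\|\mathfrak m^L\|/\sqrt n\le\mathbb E\|W_*^L\|\le C$. So, given the hidden layers, the two outputs are Gaussian with parameters that differ by $O_*(n^{-5/2})$. Apply (G5) to these conditional laws, and then to the two Gaussian approximations. We get
$$d_{\rm TV}(F,F_*)+|D-D_*|\le Cn^{-5/2}.\tag{12}$$
As $r\ge1/n$, the proposition follows. ∎

### A.6 Proof of Proposition 3

We write $\kappa_3$ for the third cumulant. In this section the constants may depend on $\delta$.

**Lemma 11.** *If $G$ is a non-degenerate real Gaussian, then $\kappa_3(G_+)>0$.*

*Proof.* Let $\mu=\mathbb EG_+>\max(\mathbb EG,0)$ and $\Delta(t)=\mathbb P(G_+>\mu+t)-\mathbb P(G_+<\mu-t)$. Then $\int_0^\infty\Delta=0$. By the symmetry of $G$ about its mean, $\Delta<0$ on $(0,\mu)$. Clearly $\Delta>0$ on $(\mu,\infty)$. Hence $\kappa_3(G_+)=3\int_0^\infty(t^2-\mu^2)\Delta(t)\,dt>0$. ∎

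*Step 1: many nodes are skewed.* Let $\Phi=\Phi^{L-1}$ under the prior. Each $Y^{L-1}_j$ is the output of a network with $L-1$ hidden layers, and is exactly Gaussian if $L=1$. Its second moment under the averaged law is bounded. We apply Proposition 1, Lemma 8, (11) and Markov's inequality. With probability at least $1-\delta/8$, the node $Y_j^{L-1}$ then has bounded moments and variance at least $c$, and is within $C/n$ in total variation of the Gaussian with the same mean and variance. By Lemma 11 and compactness, $\kappa_3(\Phi_j)\ge c$ on this event, for large $n$. By Markov's inequality, with probability at least $1-\delta/4$ this holds for at least $n/2$ indices $j$. We fix such an initialisation of the hidden layers.

*Step 2: a skewed posterior.* Set the first row of $\mathfrak m^L$ to $\sqrt n\,b$, and leave everything else as in the prior. The initial value $\tilde b\sim\mathcal N(0,\mathrm{Id}/n)$ is independent of the hidden layers, and the divergence is $n\|b-\tilde b\|^2/2$. Given $\Phi$, we have $F_1\sim\mathcal N(\langle b,\Phi\rangle,\|\Phi\|^2/n)$. Hence
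$$\kappa_3(F_1)=P(b):=\kappa_3(\langle b,\Phi\rangle)+3\operatorname{Cov}\big(\langle b,\Phi\rangle,\|\Phi\|^2/n\big).$$
This is a cubic polynomial in which $b_j^3$ has coefficient $\kappa_3(\Phi_j)$. Averaging over $\tilde b$, the orthogonality of the Hermite polynomials gives
$$\hat{\mathbb E}P(\tilde b)^2\ge\frac6{n^3}\sum_j\kappa_3(\Phi_j)^2\ge\frac c{n^2},\qquad\hat{\mathbb E}\|\nabla P(\tilde b)\|^2\ge\frac{18}{n^2}\sum_j\kappa_3(\Phi_j)^2\ge\frac cn .$$
Carbery and Wright (2001) show that a non-zero polynomial $\Pi$ of degree at most $d$ in Gaussian variables satisfies $\mathbb P(|\Pi|\le t\|\Pi\|_{L^2})\le Cd\,t^{1/d}$, with $C$ absolute. Apply this to $P$ and to $\|\nabla P\|^2$. With probability at least $1-\delta/4$,
$$|P(\tilde b)|\ge c/n,\qquad\|\nabla P(\tilde b)\|\ge c/\sqrt n .$$

The supremum of a univariate cubic on $[-1,1]$ is at least an absolute constant times the modulus of each coefficient. Restrict $P$ to two lines through $\tilde b$, one along the gradient and one along a coordinate $j$ with $\kappa_3(\Phi_j)\ge c$. For every $k\ge0$, we find
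$$\max_{\|b-\tilde b\|\le\sqrt{k/n}}|P(b)|\ge c\Big(\frac1n+\frac{\sqrt k}n+\Big(\frac kn\Big)^{3/2}\Big)\ge c\,r_n(1+k).$$

*Step 3: from skewness to total variation.* It suffices to treat $k\le c_1n/2$, since the posterior for that endpoint also serves for larger $k$. Take a maximiser from Step 2, regularise the network, and put $r=r_n(1+k)$. By (11), we still have $|\kappa_3(F_1)|\ge cr$. With probability at least $1-\delta/4$, Lemma 10 gives $\|\Gamma_{111}\|_{L^2}\le Cr$ for all these posteriors.

Choosing $f(y)=(y_1-M_1)^2$ in Lemma 10 shows that $\kappa_3(F_1)=2\,\mathbb E\Gamma_{111}$. Next, choose $f(y)=e^{\mathrm it(y_1-M_1)}$, and write $\psi(t)=\mathbb Ef(F)$. Since $F-M=O_*(1)$,
$$\dot\psi(t)+t\Sigma_{11}\psi(t)=-\mathrm it^2\,\mathbb E\big[\Gamma_{111}e^{\mathrm it(F''_1-M_1)}\big]=-\tfrac{\mathrm i}2t^2\kappa_3(F_1)+O(rt^3).$$
For $0\le t\le1$, integration gives
$$\big|e^{t^2\Sigma_{11}/2}\psi(t)-1\big|\ge|\kappa_3(F_1)|\,t^3/6-Crt^4 .$$
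At a small fixed $t$, the right side is at least $cr$. Characteristic functions differ by at most twice the total variation distance, so $D_*\ge cr$. We conclude by (12). ∎

### A.7 Proof of Proposition 4

*Upper bound.* Here we set $K=\mathrm{KL}(\mathcal Q)+\log(en/\delta)$. We first show that, for regularised networks with $\bar s=2$ and $K\le c_1n$,
$$\partial F/\partial\theta_\alpha=O_*(\sqrt{K/n})\quad\text{uniformly in }\alpha.\tag{13}$$
We have $\partial F_i/\partial\theta^\ell_{jk}=\beta^\ell_j\Phi^{\ell-1}_k/\sqrt{n_\ell}$. Write $\beta^0=Ba$ as in A.4. Under the averaged law, each of $Y^\ell_j/\bar\sigma^\ell$ and $\sqrt n\,\beta^0_j/\|B\|$ is conditionally a centred Gaussian of variance at most $2$ (with $0/0=0$). For either family $(g_j)$, Lemma 7 applies to $U=(\max_jg_j^2/8-\log n)_+$. Hence $\|\Phi^\ell\|_\infty=O_*(\sqrt K)$ for $0\le\ell<L$, and $\|\beta^0\|_\infty=O_*(\sqrt{K/n})$. Together with $\beta^\ell=O_*(1)$ and $|x_k|/\sqrt p\le C$, this proves (13).

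Now take an arbitrary posterior. We may assume that $K\le\sqrt n$ and that $n$ is large. Write
$$\theta=\mathfrak m+u\odot\nu+\min(\mathfrak s,2)\odot\zeta,\qquad u^2=(\mathfrak s^2-4)_+,$$
where $\nu$ is an independent standard Gaussian array. Since $s^2-4\le\frac43(s-1)^2$, (1) gives $\|u\|_F^2\le3K$. Conditionally on $\nu$, the standard deviations are at most $2$, and the corresponding value of $K$ is
$$K_\nu\le2K+\|u\odot\nu\|_F^2=O_*(K).$$
The event $K_\nu>c_1n$ has probability at most $Ce^{-c\sqrt n}$. By comparison with $\nu=0$, the conditional moments of the output and of its gradient are bounded by a polynomial in $n$ and $\|u\odot\nu\|_F$. This event therefore contributes $O(1/n)$ to all the expectations below.

Let $M_\nu,\Sigma_\nu$ be the mean and covariance of the regularised conditional network. When $K_\nu\le c_1n$, (13) and Lemma 8 bound their derivatives in $\nu_\alpha$ by $Cu_\alpha\sqrt{K_\nu/n}$. By (G1), their entries have variances at most $CK^2/n$. The law of total covariance and (11) then give
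$$\mathbb E\big[\|M_\nu-M\|+\|\Sigma_\nu-\Sigma\|\big]\le CK/\sqrt n .$$
By Proposition 1, (12) and (G5),
$$D(\mathcal Q)\le C\,\mathbb E\,r_n(K_\nu)+CK/\sqrt n\le CK/\sqrt n .$$

*Lower bound.* Let $J=\tau n^{1/4}$, where $(p+1)\tau^2=2t$. Starting from the prior, set $\mathfrak s^0_{1k}=J$ for all $k\le p$, and add $J$ to $\mathfrak m^1_{11}$. For large $n$, the divergence is at most $(p+1)J^2/2=t\sqrt n$.

The output $F_1=\sum_jW^1_{1j}\Phi^0_j$ is a sum of independent terms. In $\hat{\mathbb P}$-probability, the first term converges in $L^6$ to $\tau^2\bar\sigma^0g_+$, with $g$ standard normal. The third cumulants of the other terms sum to $O(n^{-1/2})$ in probability. By Rosenthal's inequality and the law of large numbers, their sum has a bounded sixth central moment with probability tending to one.

By Lemma 11, with probability tending to one, $\kappa_3(F_1)\ge c$ and $\mathbb E(F_1-M_1)^6\le C$. A Gaussian has zero third cumulant, so the Cauchy–Schwarz inequality gives $\kappa_3(F_1)\le C\,D(\mathcal Q)^{1/2}$. Hence $D(\mathcal Q)\ge c$. ∎
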